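\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{asu}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A short proof of the Liu--Li criterion for finite time anti-synchronization of complex-valued neural networks with bounded asynchronous delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of a theorem of Liu and Li on the finite time anti-synchronization of master-slave complex-valued neural networks. The delays are bounded, the activations are odd and Lipschitz, the undelayed ones are nondecreasing in each real variable, and the gains of a delay-free discontinuous controller satisfy explicit inequalities. The original proof has two phases, each with its own maximum-value functional. We replace them by one comparison, which keeps the error below a polynomial until both vanish. The conditions on the fractional-power gains reduce to positivity, and those on the linear gains may hold with equality. Under the original hypotheses, a second explicit function in the same comparison recovers the time estimates of Liu and Li. The only exception is their shortcut for small initial data, which we show can fail for unequal weights.
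\end{abstract}

\end{frontmatter}

\section{Introduction}

Complex-valued neural networks (CVNNs) are recurrent networks whose states, weights and activations are complex. Their dynamics are often studied by separating real and imaginary parts and measuring the resulting real system in a weighted norm. This technique allows asynchronous delays, that is, a different delay on each connection \cite{liuchen}.

In the drive-response setting of \cite{pecora}, synchronization means that the difference of two states tends to zero, and anti-synchronization (A-SYN) means that their sum does. Finite time A-SYN requires the sum to be exactly zero from some time on. Without delays, the usual route is the inequality $\dot V\le-cV^\beta$ with $0<\beta<1$ \cite{bhat}. With delays, past errors keep acting after the present error has become small, and a controller that sees only the present state must overcome them.

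For real-valued networks, Wang and Chen \cite{wang18,wang19} handled this by following the error first down to $1$ and then down to $0$. A criterion based on integral inequalities was given in \cite{zhang19}. Liu and Li \cite{LL} extended the two-phase argument to CVNNs with bounded asynchronous delays and weighted norms. Their proof uses one maximum-value functional to obtain exponential decay, and a second one, built from the powers $1-\beta$ of the errors, to obtain extinction. The method was later presented for a simpler model in \cite{liu20} and applied to octonion-valued networks in \cite{wangliu}. These two papers drop the fractional-power control term at the price of a strict inequality for the constant gain, and they keep both phases. In \cite{liuma}, the first phase is shortened by quoting an exponential stability lemma, while the second still uses a maximum-value functional. Lyapunov--Krasovskii proofs also exist, but need more structure on the delays, such as differentiability; see the discussion in \cite{liu20}.

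In this paper, we prove the theorem of \cite{LL} with no functional and no auxiliary stability lemma. The observation is that the constant gain can be used at every size of the error, and not only below $1$. It cancels one unit of each delayed error. If an upper bound for the error falls by at most one unit during a delay interval, the delay therefore costs nothing, and we are free to choose such a bound that reaches zero. Comparison at a first contact time is classical \cite{halanay,walter}, and our bound is a rescaled solution of the scalar equation in \cite{bhat}. The use of a constant gain against delayed terms is taken from \cite{wang18,LL}. Our contribution is condition (\ref{barrier}) below, through which these ingredients give the theorem in one argument.

Section \ref{model} describes the model and the assumptions. Section \ref{main} contains the theorem, its proof and a comparison with the statement in \cite{LL}. Section \ref{example} evaluates the bounds on an example, and Section \ref{conclude} concludes.

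\textit{Notations.} For $a=a^R+ia^I\in\mathbb C$, let $\widehat a=(a^R,a^I)^T$. For real $a$, let $a^+=\max\{a,0\}$. Absolute values, positive parts and inequalities of vectors and matrices are taken entrywise. The identity matrix is $I$, and $\mathbf 1$ is the vector of ones.

\section{Model description}\label{model}

Multiplication by a complex number $a$ is represented by
\begin{align*}
[a]=\begin{pmatrix}a^R&-a^I\\ a^I&a^R\end{pmatrix},\qquad \widehat{ab}=[a]\,\widehat b .
\end{align*}
As in \cite{LL}, the master and slave networks are, for $j=1,\dots,n$,
\begin{align}
\dot x_j&=-d_jx_j+\sum_{k=1}^na_{jk}f_k(x_k)+\sum_{k=1}^nb_{jk}g_k\big(x_k(t-\tau_{jk}(t))\big)+H_j,\label{master}\\
\dot y_j&=-d_jy_j+\sum_{k=1}^na_{jk}f_k(y_k)+\sum_{k=1}^nb_{jk}g_k\big(y_k(t-\tau_{jk}(t))\big)+H_j+u_j.\label{slave}
\end{align}
Here $d_j>0$, $a_{jk},b_{jk},H_j\in\mathbb C$, $0\le\tau_{jk}(t)\le\tau$, and $u_j$ is the control. The initial functions are bounded on $[-\tau,0]$.

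The A-SYN errors are $e_j=x_j+y_j$. To treat real and imaginary parts together, we collect the errors, controls and inputs in three vectors of $\mathbb R^{2n}$:
\begin{align*}
z&=(e_1^R,e_1^I,\dots,e_n^R,e_n^I)^T,\\
v&=(u_1^R,u_1^I,\dots,u_n^R,u_n^I)^T,\\
h&=(H_1^R,H_1^I,\dots,H_n^R,H_n^I)^T.
\end{align*}
The indices $p,q$ run from $1$ to $2n$. We write $\theta_{pq}=\tau_{jk}$ for $j=\lceil p/2\rceil$ and $k=\lceil q/2\rceil$.

\begin{mydef}
For $\xi\in\mathbb R^{2n}$ with $\xi>0$, the $\{\xi,\infty\}$-norm is $\|z\|=\max_p|z_p|/\xi_p$.
\end{mydef}

The assumptions on the activations are those of \cite{LL}.

\begin{asu}\label{odd}
All $f_k,g_k:\mathbb C\to\mathbb C$ are odd.
\end{asu}

\begin{asu}\label{lip}
The real and imaginary parts of $f_k$ and $g_k$ are Lipschitz in each of $x^R,x^I$. There are constants $\lambda_k^{\ell\ell'},\gamma_k^{\ell\ell'}$, $\ell,\ell'\in\{R,I\}$, such that, wherever the derivatives exist,
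\begin{align*}
0\le\frac{\partial f_k^{\ell}}{\partial x^{\ell'}}\le\lambda_k^{\ell\ell'},\qquad
\bigg|\frac{\partial g_k^{\ell}}{\partial x^{\ell'}}\bigg|\le\gamma_k^{\ell\ell'} .
\end{align*}
\end{asu}

The same bounds then hold for the difference quotients in each variable. We put
\begin{align*}
\Lambda_k=\begin{pmatrix}\lambda_k^{RR}&\lambda_k^{RI}\\ \lambda_k^{IR}&\lambda_k^{II}\end{pmatrix},\qquad
\Gamma_k=\begin{pmatrix}\gamma_k^{RR}&\gamma_k^{RI}\\ \gamma_k^{IR}&\gamma_k^{II}\end{pmatrix}.
\end{align*}

\section{Main results}\label{main}

The controller of \cite{LL} is
\begin{align}\label{control}
v_p=-\mathrm{sign}(z_p)\big(\mu_p|z_p|+\rho_p|z_p|^\beta+\eta_p\big),\qquad 0<\beta<1 .
\end{align}
Since it is discontinuous, a solution means a pair $(x,y)$ that is locally absolutely continuous on $[0,\infty)$ and satisfies (\ref{master})--(\ref{control}) almost everywhere, with $\mathrm{sign}(0)$ allowed to take any value in $[-1,1]$. This includes classical and Filippov solutions.

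Let $Q$ be the $2n\times2n$ matrix with blocks $|[b_{jk}]|\,\Gamma_k$. Let $P$ agree off the main diagonal with the matrix with blocks $|[a_{jk}]|\,\Lambda_k$, and let
\begin{align*}
P_{2j-1,2j-1}&=-d_j-\mu_{2j-1}+(a_{jj}^R)^+\lambda_j^{RR}+(-a_{jj}^I)^+\lambda_j^{IR},\\
P_{2j,2j}&=-d_j-\mu_{2j}+(a_{jj}^I)^+\lambda_j^{RI}+(a_{jj}^R)^+\lambda_j^{II}.
\end{align*}
Thus $Q\ge0$, and $P_{pq}\ge0$ for $p\ne q$.

\begin{thm}\label{thm}
Let Assumptions \ref{odd} and \ref{lip} hold. Suppose that for some $\xi>0$, scaled so that $\max_p\xi_p=1$,
\begin{align}\label{cond}
(P+Q)\xi\le0,\qquad \kappa:=\min_p\rho_p>0,\qquad \eta\ge Q\mathbf 1+2|h| .
\end{align}
For any solution of (\ref{master})--(\ref{control}), put $R_0=\sup_{-\tau\le s\le0}\|z(s)\|$, and let $\alpha=1-\beta$.

(i) A-SYN is achieved in finite time: $z(t)=0$ for all
\begin{align*}
t\ge T_0:=\alpha^{-1}\max\{\tau R_0,\;R_0^{\alpha}/\kappa\}.
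\end{align*}

(ii) Suppose also that $\epsilon>0$ satisfies
\begin{align}\label{eps}
(\epsilon I+P+e^{\epsilon\tau}Q)\,\xi\le0,
\end{align}
as every small $\epsilon$ does when $(P+Q)\xi<0$. Put $R=\sup_{-\tau\le s\le0}e^{\epsilon s}\|z(s)\|$ and
\begin{align*}
T_1=\begin{cases}0,&R_0\le1,\\ \tau+\epsilon^{-1}\ln R,&R_0>1,\end{cases}
\qquad T_2=T_1+\frac1{\alpha\kappa}.
\end{align*}
Then $\max_p|z_p(t)|\le\|z(t)\|\le1$ for $t\ge T_1-\tau$, and $z(t)=0$ for $t\ge T_2$.
\end{thm}

\begin{proof}
\emph{The error inequality.} By oddness, $f_k(x_k)+f_k(y_k)=f_k(x_k)-f_k(-y_k)$, and these two arguments differ by $e_k$. The same holds for $g_k$. Add (\ref{master}) and (\ref{slave}), and change one real argument at a time. This gives
\begin{align*}
\frac{d\widehat e_j}{dt}=-d_j\widehat e_j+\sum_k[a_{jk}]F_k\widehat e_k+\sum_k[b_{jk}]G_{jk}\widehat e_k(t-\tau_{jk}(t))+2\widehat H_j+\widehat u_j,
\end{align*}
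where the matrices of difference quotients satisfy $0\le F_k(t)\le\Lambda_k$ and $|G_{jk}(t)|\le\Gamma_k$. Multiply the equation for $z_p$ by $\mathrm{sign}(z_p)$. Bound the coefficient of $z_p(t)$ using $[a_{jj}]F_j\le[a_{jj}]^+\Lambda_j$, and the other coupling terms by their absolute values. Since $2|h_p|-\eta_p\le-\sum_qQ_{pq}$, we get
\begin{align}\label{ineq}
\frac{d|z_p|}{dt}\le\sum_qP_{pq}|z_q|+\sum_qQ_{pq}\big(|z_q(t-\theta_{pq}(t))|-1\big)-\kappa|z_p|^\beta
\end{align}
for almost every $t>0$ with $z_p(t)\neq0$.

\emph{The comparison.} Let $\epsilon\ge0$ satisfy (\ref{eps}). Let $r\ge0$ be a nonincreasing Lipschitz function on $[-\tau,\infty)$ such that $\|z\|\le r$ on $[-\tau,0]$ and, for $t>0$,
\begin{align}\label{barrier}
r(t-\tau)\le e^{\epsilon\tau}r(t)+1,\qquad \dot r(t)\ge-\epsilon r(t)-\kappa r(t)^\beta\quad\text{a.e.}
\end{align}
We claim that $\|z(t)\|\le r(t)$ for all $t\geq0$.

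If not, then for some $\delta>0$ there is a first time $t_0>0$ at which $\|z\|$ reaches $m:=r+\delta$. Choose $p$ with $|z_p(t_0)|=\xi_pm(t_0)>0$. For $0<t\le t_0$, the monotonicity of $m$, the bound $\xi_q\le1$ and (\ref{barrier}) give
\begin{align*}
|z_q(t-\theta_{pq}(t))|-1\le\xi_q\big(m(t-\tau)-1\big)\le e^{\epsilon\tau}\xi_q\,m(t).
\end{align*}
By (\ref{ineq}) and (\ref{barrier}), almost everywhere just before $t_0$ the derivative of $|z_p|-\xi_pm$ is therefore at most the continuous function
\begin{align*}
D=\sum_qP_{pq}|z_q|+e^{\epsilon\tau}(Q\xi)_p\,m-\kappa|z_p|^\beta+\xi_p(\epsilon r+\kappa r^\beta).
\end{align*}
At $t_0$ we have $\sum_qP_{pq}|z_q|\le(P\xi)_p\,m$, because $P_{pq}\ge0$ for $q\ne p$. We also have $|z_p|^\beta\ge\xi_pm^\beta$ there, because $\xi_p\le1$. Hence (\ref{eps}) yields
\begin{align*}
D(t_0)\le\xi_p\big[\epsilon(r-m)+\kappa(r^\beta-m^\beta)\big]_{t=t_0}<0 .
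\end{align*}
So $|z_p|-\xi_pm$ decreases just before $t_0$. But it is negative before $t_0$ and zero at $t_0$. This contradiction proves the claim.

\emph{The choice of $r$.} Let $\sigma(s)=(1-s)^{1/\alpha}$ on $[0,1]$, with $\sigma=1$ to the left and $\sigma=0$ to the right. It has Lipschitz constant $1/\alpha$, and $\sigma'=-\sigma^\beta/\alpha$ for $s>0$.

For (i), take $\epsilon=0$ and $r(t)=R_0\,\sigma(t/T_0)$, or $r=0$ if $R_0=0$. Then $r=R_0$ on $[-\tau,0]$, and for $t>0$ and $R_0>0$,
\begin{align*}
r(t-\tau)-r(t)\le\frac{\tau R_0}{\alpha T_0}\le1,\qquad
-\dot r=\frac{R_0^\alpha}{\alpha T_0}\,r^\beta\le\kappa r^\beta .
\end{align*}
Thus $\|z\|\le r$, and $r$ vanishes from $T_0$ on.

For (ii), note that $T_1\ge0$ since $e^{\epsilon\tau}R\ge R_0$, and take
\begin{align*}
r(t)=\max\{1,e^{\epsilon(T_1-\tau-t)}\}\;\sigma\big(\alpha\kappa(t-T_1)\big).
\end{align*}
On $[-\tau,0]$ we have $r=1$ if $R_0\le1$, and $r(s)\ge Re^{-\epsilon s}$ otherwise, so $\|z\|\le r$ there. Up to $T_1$ the second factor is $1$, so $r(t-\tau)\le e^{\epsilon\tau}r(t)$ and $\dot r\ge-\epsilon r$ a.e. After $T_1$ we have $r(t-\tau)\le1$ and $\dot r=-\kappa r^\beta$. Thus (\ref{barrier}) holds and $\|z\|\le r$. Finally, $r\le1$ from $T_1-\tau$ on, and $r=0$ from $T_2$ on.
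\end{proof}

\begin{rem}[Relation to \cite{LL}]\label{relation}
List the weights of \cite{LL} in the order $(\xi_1,\phi_1,\dots,\xi_n,\phi_n)$, its linear gains as $(\bar\mu_1,\tilde\mu_1,\dots,\bar\mu_n,\tilde\mu_n)$, and the other gains likewise. The six families of inequalities in \cite[Theorem 1]{LL} are then the odd and even rows of
\begin{equation}\label{LLcond}
\begin{gathered}
(P+Q)\xi<0,\qquad \eta\ge Q\mathbf 1+2|h|,\\
\rho_p>c_p:=\Big(\sum_qP_{pq}(\xi_q/\xi_p)^{1/\alpha}\Big)^+ .
\end{gathered}
\end{equation}
They are unaffected by rescaling $\xi$, and they imply (\ref{cond}). So the finite time A-SYN asserted there follows from (i) alone.

The proof in \cite{LL} also bounds the times by which all $|z_p|$ have reached $1$ and $0$. It takes $\epsilon>0$ satisfying (\ref{eps}) strictly and $0<\rho_0<\min_p(\rho_p-c_p)/\xi_p$. If some initial $|z_p(s)|$ exceeds $1$, its bounds are
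\begin{align*}
T_1'=\tau+\epsilon^{-1}\ln\big(R\max_p\xi_p\big),\qquad
T_2'=T_1'+\frac1{\alpha\rho_0\min_p\xi_p}.
\end{align*}
Rescaling $\xi$ rescales $R$ and $\rho_0$ inversely, so we may assume $\max_p\xi_p=1$. Then $R_0>1$ and $\rho_0\min_p\xi_p<\kappa$, whence $T_1=T_1'$ and $T_2<T_2'$. The function $r(t)=Re^{-\epsilon t}$ also satisfies (\ref{barrier}). It gives the exponential estimate $\|z(t)\|\le Re^{-\epsilon t}$ of \cite{LL}, and with it a crossing time for any other positive level or scaling of the norm.
\end{rem}

\begin{rem}[Small initial data]\label{small}
When all initial $|z_p(s)|\le1$, the proof in \cite{LL} sets $T_1'=0$, which makes $T_2'$ independent of $\tau$. Theorem \ref{thm} confirms this if $R_0\le1$, and in particular for equal weights. If $R_0>1$ we keep the general formula, because the shortcut can then be false.

To see this, let $n=2$, $f_k(x)=g_k(x)=x$, all $\lambda_k^{\ell\ell'}=\gamma_k^{\ell\ell'}=1$, $d_j=1$ and $H_j=0$. Let $a_{12}=100$ and $b_{11}=1$ be the only nonzero connections, with $\tau_{11}(t)=\min\{\tau,(t-\frac14)^+\}$. Conditions (\ref{LLcond}) hold for $\beta=\frac12$, all $\rho_p=1$ and
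\begin{align*}
\mu=(2,2,1,1)^T,\quad\eta=(2,2,0,0)^T,\quad\xi=(1,1,\tfrac1{400},\tfrac1{400})^T.
\end{align*}
Take $x\equiv0$, and $y_1=y_2=1$ on $[-\tau,0]$. The errors are real, $0\le e_2\le1$, and while $e_1>0$,
\begin{align*}
\dot e_1=-3e_1+100e_2+e_1(t-\tau_{11}(t))-\sqrt{e_1}-2,\qquad \dot e_2=-2e_2-\sqrt{e_2}.
\end{align*}
On $[0,\frac14]$ we have $e_2\ge\frac14$, so $\dot e_1\ge13$ whenever $0<e_1\le4$. Hence $e_1(\frac14)\ge4$. On $[\frac14,\tau]$ the delayed value is $e_1(\frac14)$, so $\dot e_1>0$ whenever $0<e_1\le\frac14$. Thus $e_1\ge\frac14$ throughout $[0,\tau]$, however large $\tau$ is.
\end{rem}

\begin{rem}[What is removed]
Part (i) uses $\epsilon=0$, so it needs neither a preliminary exponential decay nor a passage through the level $1$. The second function $r$ traces the two phases of \cite{wang18,LL} and serves only to recover their kind of time estimate, which is better for large $R_0$ when $\tau>0$. The thresholds $c_p$ in (\ref{LLcond}) arise because the second functional of \cite{LL} in effect changes the weights from $\xi_p$ to $\xi_p^{1/\alpha}$. Here the weights never change, and the thresholds disappear.
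\end{rem}

\section{Numerical example}\label{example}

We evaluate the bounds for the two-neuron network in \cite[Section 4]{LL}. It has $\tau=1$, $\beta=0.5$, $h=(0.1,0.1,0.2,0.2)^T$, constant initial error $z=(4,3.4,-3.9,-5)^T$, and gains
\begin{gather*}
\mu=(18,15,10,12)^T,\quad\rho=(0.2,0.2,0.4,0.4)^T,\quad\eta=(5,5,6.6,6.6)^T.
\end{gather*}
Its connection weights and Lipschitz constants give
\begin{align*}
P=\begin{pmatrix}-17.9&1.3&1.6&1.4\\1.3&-14.7&1.4&1.6\\2&1.75&-10.8&0.5\\1.75&2&0.5&-12.6\end{pmatrix},\quad
Q=\begin{pmatrix}1.4&1.4&1&1\\1.4&1.4&1&1\\2.5&2.5&0.6&0.6\\2.5&2.5&0.6&0.6\end{pmatrix}.
\end{align*}
Here $\eta=Q\mathbf 1+2|h|$. The weights used in \cite{LL}, reordered and rescaled, are $\xi=(0.5,0.625,1,0.75)^T$, and
\begin{align*}
P\xi&=-(5.4875,\,5.9375,\,8.33125,\,6.825)^T,\\
Q\xi&=(3.325,\,3.325,\,3.8625,\,3.8625)^T.
\end{align*}
So (\ref{cond}) holds with $\kappa=0.2$, and (\ref{eps}) holds with $\epsilon=0.25$. Since $R=R_0=8$, part (ii) gives $T_1\approx9.318$ and $T_2\approx19.318$, against $9.318$ and $21.818$ in \cite{LL}. Part (i) gives $T_0=20\sqrt2\approx28.284$. This last bound remains valid when the linear gains are lowered to $\mu=(13.675,10.82,5.53125,8.05)^T$, for which $(P+Q)\xi=0$.

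\section{Conclusion}\label{conclude}

In this paper, the finite time A-SYN criterion of Liu and Li is derived from one differential inequality and one first-contact argument. Under Assumptions \ref{odd} and \ref{lip}, bounded delays and the gain conditions (\ref{cond}), the error stays below an explicit function that vanishes in finite time. Under the original, stronger conditions, the same comparison gives the original time estimates, with the case of small initial data corrected as in Remark \ref{small}. The complex structure enters only through (\ref{ineq}), so the argument applies to any network whose errors satisfy that inequality with matrices and weights as above.

\end{document}
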